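# Forced Crossings: Sharp Lower Bounds for Sankey Diagrams from the Betti Numbers of a Window of Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequences of partitions are commonly drawn as Sankey diagrams, ideally with few crossings. Schindler and Barahona showed that 1-conflicts between consecutive partitions, as measured by their Multiscale Clustering Bifiltration (MCbiF), force crossings. They hypothesised that the MCbiF Hilbert functions also detect crossings that build up over many layers. We confirm this with lower bounds for windows of every length, and we construct matching examples.

Consider a window of $L$ steps whose complex has first Betti number $h$, and whose first partition has $d\ge1$ more clusters than the complex has components. When the number of elements is unrestricted, these data force a crossing if and only if $h>(2^L-2)d$. Above this threshold, the number of forced crossings is within an absolute constant factor of
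$$\Big\lceil (h+2d)\Big[\Big(\frac{h+2d}{2^Ld}\Big)^{1/(2^L-1)}-1\Big]\Big\rceil .$$
We determine it exactly near the threshold, and asymptotically for fixed $L$ as $h/d\to\infty$. We also show that a sequence with crossing number of the largest possible order can have the same persistence modules as a crossing-free sequence.

## 1 Introduction

When a dataset is clustered at several resolutions or times, clusters may merge and later split. The Sankey diagram that records these changes then need not have a layout without crossings. Schindler & Barahona (2026) related its minimal crossing number $\overline\kappa_\theta$ to the Hilbert function $\mathrm{HF}_1$ of the MCbiF. Their Corollary 19 states that
$$\overline\kappa_\theta\ \ge\ \sum_m \mathrm{HF}_1(m,m+1). \tag{1}$$

This bound sees only consecutive partitions, and their Remark 20 points out that a 1-conflict spread over three partitions need not force any crossing. They nevertheless hypothesise that the full Hilbert functions detect crossings across many layers, and they support this with regression experiments. We ask *how many crossings the 1-conflicts in a window of arbitrary length force.*

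**Problem definition.** Let $\theta$ be a sequence of partitions of a finite set $X$, indexed by a finite interval of integer scales. Consecutive partitions may coincide. A *window* $[s,t]$ has *lag* $t-s$, and the MCbiF assigns to it the simplicial complex
$$K^{s,t}=\bigcup_{s\le r\le t}\ \bigcup_{C\in\theta(r)}\Delta C,$$
where $\Delta C$ is the full simplex on the cluster $C$. The Hilbert functions are $\mathrm{HF}_k(s,t)=\beta_k(K^{s,t})$, with Betti numbers over any fixed field. The value $\mathrm{HF}_1(s,t)$ is called the number of *1-conflicts* in the window. We also write
$$d(s,t):=\mathrm{HF}_0(s,s)-\mathrm{HF}_0(s,t).$$

The *Sankey graph* has the clusters of $\theta(r)$ as the vertices of layer $r$. Clusters in consecutive layers are adjacent if they intersect. A *layout* orders each layer. Two edges $uw$ and $u'w'$ between the same two layers *cross* if $u<u'$ and $w>w'$. The least number of crossings in a layout is $\overline\kappa_\theta$, and $\theta$ is *crossing-free* if $\overline\kappa_\theta=0$.

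**Definition 1 (Forced crossing number).** Let $\kappa^*_L(d,h)$ be the minimum of $\overline\kappa_\theta$ over all finite sets $X$ and all sequences $\theta(0),\dots,\theta(L)$ with $d(0,L)=d$ and $\mathrm{HF}_1(0,L)=h$.

Thus $\kappa^*_L(d,h)$ is the best lower bound that can be deduced from $L$, $d$ and $h$.

**Remark 2.** If $d=0$, the clusters of $\theta(0)$ are the components of $K^{0,L}$, so $h=0$. We may therefore assume $d\ge1$. Our extremal examples are connected, and adding an element that is always a singleton changes none of $d$, $h$ and $\overline\kappa_\theta$. Hence our results remain sharp if $\mathrm{HF}_0(0,0)$ and $\mathrm{HF}_0(0,L)$ are prescribed separately.

**Contributions.** We determine $\kappa_L^*(d,h)$ up to an absolute constant factor for all values of its three arguments (Theorem 3). We also find exactly when it vanishes, its exact value just above that threshold, and its leading constant for fixed lag. In particular, a crossing-free window carries at most $(2^L-2)d$ independent 1-conflicts, however many elements and later clusters it has, and this exponential bound is attained. The proofs extend (1) to a sharp linear inequality for every lag (Proposition 6). Finally, we show that $\mathrm{HF}_0$ alone certifies no crossing, that every lag can certify crossings missed by all shorter lags, and that the MCbiF persistence modules do not determine even the order of magnitude of $\overline\kappa_\theta$ (Proposition 11).

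## 2 Related Work

**Homology of sequences of partitions.** The MCbiF and its nerve-based form are due to Schindler & Barahona (2026), building on their 1-parameter filtration (Schindler & Barahona, 2025). Inequality (1) is the closest earlier result. We know of no previous crossing bound in terms of $\mathrm{HF}_1(s,t)$ with $t-s\ge2$. Barcodes in dimension zero for time-varying partitions were studied by Kim & Mémoli (2018), and the multiplicities in our proof of Proposition 11(i) follow that idea.

**Crossing inequalities for two layers.** Angelini et al. (2020) proved a Crossing Lemma for two-layer drawings. Lepsveridze & Solé-Pi (2026) obtained a stronger bound, with leading term $e^3/(6ab)$ for $e$ edges between layers of sizes $a$ and $b$. Such bounds can improve the individual terms of (1). They give nothing when each pair of consecutive layers is crossing-free on its own, whereas our bound can then be arbitrarily large (Proposition 11(ii)). We do not claim the elementary count in Lemma 13(i) as new; a count of the same type appears in Section 5.3 of arXiv:2612.44632.

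**Other layered problems.** Kostitsyna et al. (2015) bound crossings in storylines through linear arrangements, and Chambers et al. (2025) study crossing minimisation for Reeb graphs. The exponent $2^L/(2^L-1)$ in our results also governs the number of comparisons needed to merge two sorted lists in $L$ rounds (Häggkvist & Hell, 1982; see also Valiant, 1975). Our construction interleaves in stages in a similar way, although we use no result about merging.

## 3 Crossings Forced by a Window

**Theorem 3.** Let $L,d\ge1$ and $h\ge0$ be integers, and put
$$y=\frac{h+2d}{2^Ld},\qquad \Psi=(h+2d)\big(y^{1/(2^L-1)}-1\big).$$

(i) $\kappa_L^*(d,h)=0$ iff $h\le(2^L-2)d$, that is, iff $y\le1$. If $1\le y\le 3/2$, then
$$\kappa^*_L(d,h)=\Big\lceil \frac{h-(2^L-2)d}{2^{L-1}}\Big\rceil .$$

(ii) If $y\ge1$, then $\lceil\Psi/4\rceil\le\kappa_L^*(d,h)\le\lceil64\Psi\rceil$.

(iii) For fixed $L$ and $y\to\infty$, uniformly in $d$,
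$$\kappa_L^*(d,h)=(1+o(1))\,(1-2^{-L})\,2^{1/(2^L-1)}\,\Psi .$$

See Appendix A.3 for the proof. For fixed $d$, the forced crossing number grows like $h^2$, $h^{4/3}$ and $h^{8/7}$ at lags $1$, $2$ and $3$. Part (ii) also covers lags that grow with $y$. For instance, if $y\ge 1$ and $2^L-1\ge\ln y$, then $\Psi$ lies between $dy\ln y$ and $4dy\ln y$.

Windows that share at most one layer have disjoint sets of crossings. The theorem can therefore be applied term by term in the following bound.

**Corollary 4.** For any scales $s_0<\dots<s_k$ of $\theta$,
$$\overline\kappa_\theta\ge\sum_{i=1}^k\kappa^*_{s_i-s_{i-1}}\big(d(s_{i-1},s_i),\,\mathrm{HF}_1(s_{i-1},s_i)\big).$$

By reversing a window, $d(s,t)$ may be replaced in any term by $\mathrm{HF}_0(t,t)-\mathrm{HF}_0(s,t)$. This is the natural choice for coarse-graining sequences.

### 3.1 Lower Bounds

Two neighbouring clusters that lie in the same cluster of the previous layer can be merged without changing the complex or adding crossings. After all such merges, the number of gaps between neighbouring clusters can at most double in a crossing-free step, and faster growth requires crossings. To quantify this, let
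$$f(\rho,\kappa):=\rho+\sqrt{\rho(\rho+8\kappa)} .$$

In the next three statements, $\theta(0),\dots,\theta(L)$ has $d(0,L)=d\geq 1$ and $\mathrm{HF}_1(0,L)=h$. We fix a layout with $\kappa_j$ crossings between layers $j-1$ and $j$.

**Lemma 5.** There are non-negative integers $\rho_0=d,\rho_1,\dots,\rho_L$ and $\mu_1,\dots,\mu_L$ such that $h+d\le\sum_j\mu_j$ and, for $1\le j\le L$,
$$\mu_j\le\rho_{j-1}+\kappa_j,\qquad \rho_j\le2\rho_{j-1}+\kappa_j,\qquad \max(\rho_j,2\mu_j)\le f(\rho_{j-1},\kappa_j).$$

The two linear recursions give an inequality whose case $L=1$ yields (1).

**Proposition 6.** We have
$$h\le(2^L-2)\,d+\sum_{j=1}^L2^{L-j}\kappa_j .$$
For all $L,d\ge1$ and all integers $0\le\kappa_j\le2^{j-1}d$, equality holds for some sequence and layout.

The non-linear recursion is stronger when $h$ is large.

**Proposition 7.** If $y\ge1$, then $\sum_j\kappa_j\ge\frac12(1-2^{-L})\Psi$.

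See Appendix A.1 for the proofs, and Appendix A.2 for the equality statement.

### 3.2 Extremal Sequences

We need Sankey graphs with many cycles and few crossings, and these cycles must survive in $K^{0,L}$. We ensure survival by never letting two elements meet again once they have separated.

**Definition 8 (Cloning construction).** A *gap* is a pair of neighbouring clusters $C<C'$ in the last layer built. Each gap has two *witnesses* $a\in C$ and $b\in C'$. A *clone* of an element is a new element placed in the same cluster as it at every scale built so far.

Layer $0$ starts as $d+1$ ordered singletons, which determine the witnesses of the $d$ initial gaps. To build the next layer, choose an integer $p\ge0$ for each gap, and create fresh clones $a_1,\dots,a_p$ and $b_1,\dots,b_p$ of its witnesses $a$ and $b$. Copy the old clusters, without the fresh clones, into the new layer in the same order. Then fill each gap in one of two ways.

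- *Pair move.* Insert the *pairs* $\{a_1,b_1\},\dots,\{a_p,b_p\}$. The $p+1$ new gaps have witnesses $(a,b_1),(a_1,b_2),\dots,(a_p,b)$.
- *Shuffle move.* Insert the singletons $\{b_1\},\{a_1\},\dots,\{b_p\},\{a_p\}$. The $2p+1$ new gaps have witnesses $(a,b_1),(b_1,a_1),(a_1,b_2),\dots,(a_p,b)$.

If $p=0$, the gap keeps its witnesses.

**Proposition 9.** In the resulting layout, a pair move creates exactly $\binom p2$ crossings and a shuffle move exactly $\binom{p+1}2$. There are no other crossings. If in some step every gap receives at least one pair, then $K^{0,L}$ is connected, $d(0,L)=d$, and
$$\mathrm{HF}_1(0,L)=(\text{total number of pairs inserted})-d .$$

See Appendix A.2 for the proof.

**Example 10.** Take $d=1$ and $L=2$, and put one pair in every gap. After relabelling, this gives the crossing-free layout
$$\theta(0)=1256\,|\,3478,\qquad\theta(1)=12\,|\,3456\,|\,78,\qquad\theta(2)=1\,|\,23\,|\,45\,|\,67\,|\,8 .$$
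The complex $K^{0,1}$ is contractible, and the edges $23$ and $67$ create two 1-conflicts. By Theorem 3(i), every window with $d=1$, $L=2$ and three 1-conflicts needs a crossing.

## 4 What the Hilbert Functions Cannot Certify

Theorem 3 relies on $\mathrm{HF}_1$, uses all lags, and bounds the crossing number of a given sequence only from below. None of these features can be removed.

**Proposition 11.**

(i) For every sequence there is a crossing-free sequence, possibly on another set, with the same $\mathrm{HF}_0$.

(ii) For every $L\ge2$ and even $p\geq 2$, there is a sequence $\theta(0),\dots,\theta(L)$ with $d(0,L)=1$ and $\mathrm{HF}_1(0,L)=p-1$ whose proper windows are all crossing-free. At lags less than $L$, its Hilbert functions agree with those of a crossing-free sequence.

(iii) For every $M\ge2$ and even $N\geq 2$, there are two sequences $\theta,\eta$ of $M$ partitions of $N$ elements whose MCbiF persistence modules are isomorphic in every dimension, and for which
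$$\overline\kappa_\eta=0,\qquad\overline\kappa_\theta\ge(M-1)\big\lfloor (N-2)^2/16\big\rfloor .$$

See Appendix A.4 for the proof. In (ii), any sum of two-layer bounds certifies no crossing, while Theorem 3 certifies $\Omega(p^{2^L/(2^L-1)})$ crossings for fixed $L$. The gap in (iii) has the largest possible order, since each step has at most $N$ edges and so $\overline\kappa_\theta\le(M-1)\binom N2$.

## 5 Conclusion

Conflicts spread over many partitions do force crossings in the Sankey diagram. As a certificate, however, the triple $(L,d,h)$ weakens quickly with the lag. The number of conflicts that can occur without a crossing roughly doubles with each step, and beyond that threshold the exponent of $h$ falls from $2$ towards $1$. The cloning construction shows that both effects are unavoidable.

**Limitations and future work.** Our bounds are optimal, in the senses stated in Theorem 3, among bounds that use only the lag and the values $\mathrm{HF}_0(s,s)$, $\mathrm{HF}_0(s,t)$ and $\mathrm{HF}_1(s,t)$. We do not determine the best bound that uses all entries of the Hilbert functions at once, or that also uses $|X|$. The constants in Theorem 3(ii) are not optimised. A natural next step is to prescribe the number of clusters in every layer. At lag one this is the subject of the two-layer Crossing Lemma, and we leave larger lags open.

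## References

P. Angelini, G. Da Lozzo, H. Förster and T. Schneck. 2-layer $k$-planar graphs: density, crossing lemma, relationships, and pathwidth. arXiv:2008.09329, 2020.

A. Björner. Topological methods. In *Handbook of Combinatorics*, pp. 1819–1872. Elsevier, 1995.

E. Chambers, B. T. Fasy, E. Hosseini Sereshgi and M. Löffler. Drawing Reeb graphs. arXiv:2504.21329, 2025.

R. Häggkvist and P. Hell. Sorting and merging in rounds. *SIAM J. Algebraic Discrete Methods*, 3:465–473, 1982.

W. Kim and F. Mémoli. Formigrams: clustering summaries of dynamic data. In *Proc. CCCG*, 2018.

I. Kostitsyna, M. Nöllenburg, V. Polishchuk, A. Schulz and D. Strash. On minimizing crossings in storyline visualizations. arXiv:1509.00442, 2015.

S. Lepsveridze and O. Solé-Pi. On the geodesic midrange crossing constant. arXiv:2605.16700, 2026.

J. Schindler and M. Barahona. Analysing multiscale clusterings with persistent homology. arXiv:2305.04281, 2025.

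J. Schindler and M. Barahona. MCbiF: measuring topological autocorrelation in multiscale clusterings via 2-parameter persistent homology. In *ICLR*, 2026. arXiv:2510.14710.

L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 4:348–355, 1975.

*The $k$-page crossing number of the complete graph.* Preprint, arXiv:2612.44632.

## Appendix A: Proofs of Theoretical Results

### A.1 Proofs for Section 3.1

We use the nerve theorem (Björner, 1995, Theorem 10.6): if a finite simplicial complex is covered by subcomplexes whose non-empty intersections are all contractible, then it is homotopy equivalent to the nerve of the cover.

**Lemma 12.** Let $S$ be the Sankey graph of $\theta(0),\dots,\theta(L)$, and let $K=K^{0,L}$.

(i) $\beta_0(K)=\beta_0(S)$ and $\beta_1(K)\le\beta_1(S)$.

(ii) Suppose that, for any two elements, the scales at which they share a cluster form a possibly empty interval. Then $K\simeq S$.

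*Proof.* For $x\in X$, let $P_x$ be the path in $S$ through the clusters containing $x$.

(i) Cover $K$ by the simplices $\Delta C$, one for each vertex of $S$. The nerve $\tilde K$ is homotopy equivalent to $K$, contains $S$, and has the same vertices as $S$. The vertices of each $P_x$ span a simplex of $\tilde K$, and every edge of $\tilde K$ lies in such a simplex. So every edge is homotopic, relative to its ends, to a subpath of some $P_x$. Hence $S\hookrightarrow\tilde K$ is bijective on components and surjective on $H_1$.

(ii) The paths $P_x$ cover $S$. For non-empty $\sigma\subseteq X$, the intersection $\bigcap_{x\in\sigma}P_x$ has one vertex for each scale at which $\sigma$ lies in a single cluster, and it contains the edge between any two such consecutive scales. These scales form an interval, so the intersection is empty or a path. It is non-empty iff $\sigma\in K$. Thus the nerve of this cover is $K$. ∎

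Identifying two neighbouring vertices of a layer, and merging any parallel edges, never increases the number of crossings in a step. Indeed, choose one preimage of each new edge. If two new edges cross, so do their chosen preimages.

**Lemma 13.** Consider a bipartite graph with ordered classes $U=\{0,\dots,\rho\}$ and $W=\{w_0<\dots<w_{\rho'}\}$, in which every vertex of $W$ has a neighbour. Suppose that it has $|W|+\mu$ edges and $\kappa$ crossings.

(i) $\mu\le\rho+\kappa$ and $2\mu\le f(\rho,\kappa)$.

(ii) If $w_i$ and $w_{i+1}$ together have at least two distinct neighbours for every $i<\rho'$, then $\rho'\le f(\rho,\kappa)$ and $\rho'\le2\rho+\kappa$.

*Proof.* Let $l_i$ and $r_i$ be the least and greatest neighbours of $w_i$.

(i) For $0\le u<\rho$, let $p_u$ be the number of neighbours $w_i$ of $u$ with $r_i>u$. Then $\sum_up_u=\mu$. If $w_i<w_k$ are two such neighbours of $u$, the edges $r_iw_i$ and $uw_k$ cross, and this crossing determines $(u,i,k)$. Hence $\kappa\ge\sum_u\binom{p_u}2$.

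Since $\binom p2\ge p-1$, we get $\kappa\ge\mu-\rho$. By Cauchy–Schwarz,
$$\mu^2\le\rho\sum_up_u^2\le\rho(2\kappa+\mu),$$
which rearranges to $(2\mu-\rho)^2\le\rho(\rho+8\kappa)$.

(ii) Identify $w_0$ with $w_1$, $w_2$ with $w_3$, and so on. This creates $\lfloor(\rho'+1)/2\rfloor\ge\rho'/2$ vertices of degree at least two. The new graph has at most $\kappa$ crossings, and its parameter $\mu$ is at least $\rho'/2$. Part (i) gives $\rho'\le f(\rho,\kappa)$.

For the linear bound, define a graph $\Gamma$ on the original set $W$ by joining $w_i<w_k$ when $r_i>l_k$. Distinct edges of $\Gamma$ give distinct crossings, so $\Gamma$ has at most $\kappa$ edges. The sequences
$$R_i=\max_{k\le i}r_k,\qquad\Lambda_i=\min_{k\ge i}l_k$$
are non-decreasing with values in $\{0,\dots,\rho\}$. Hence at least $\rho'-2\rho$ indices $i<\rho'$ satisfy both $R_i=R_{i+1}$ and $\Lambda_i=\Lambda_{i+1}$.

Fix such an index $i$, and call the common values $R$ and $\Lambda$. All neighbours of $w_i$ and $w_{i+1}$ lie in $[\Lambda,R]$, so the hypothesis gives $\Lambda<R$. Choose $a\le i<b$ with $r_a=R$ and $l_b=\Lambda$. Then $w_aw_b$ is an edge of $\Gamma$. Every $w_k$ with $a<k<b$ has $l_k<R$ or $r_k>\Lambda$, so it is adjacent to $w_a$ or to $w_b$. In particular, $w_i$ and $w_{i+1}$ lie in the same component of $\Gamma$.

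A component with $v$ vertices contains at most $v-1$ sets of the form $\{w_i,w_{i+1}\}$, and it has at least $v-1$ edges. Therefore $\rho'-2\rho\le\kappa$. ∎

*Proof of Lemma 5.* Suppose first that $K^{0,L}$ is connected. As long as some layer $j\ge1$ has two neighbouring clusters contained in one cluster of layer $j-1$, replace them by their union. This changes neither $K^{0,L}$ nor $\theta(0)$, and it adds no crossings in any step. The process terminates because the number of clusters decreases. At the end, every step satisfies the hypothesis of Lemma 13(ii).

In the resulting sequence, let layer $j$ have $\rho_j+1$ clusters and step $j$ have $\rho_j+1+\mu_j$ edges. Then $\rho_0=d$. By Lemma 12(i), the Sankey graph $S$ is connected and
$$h\le\beta_1(S)=\sum_{j=1}^L(\rho_j+1+\mu_j)-\sum_{j=0}^L(\rho_j+1)+1=\sum_{j=1}^L\mu_j-d .$$
The other inequalities follow from Lemma 13, since $f$ is non-decreasing in both arguments.

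In general, every cluster lies in one component of $K^{0,L}$. Apply the connected case to the restriction of the sequence and layout to each component, and add the resulting numbers. The quantities $h$ and $d$ are additive, and the crossings within components sum to at most $\kappa_j$ in step $j$. The linear inequalities are preserved by addition. So is the non-linear one, because Cauchy–Schwarz gives
$$\sum_if(\rho^{(i)},\kappa^{(i)})\le f\Big(\sum_i\rho^{(i)},\sum_i\kappa^{(i)}\Big).\qquad∎$$

*Proof of the inequality in Proposition 6.* Put $x_0=d$ and $x_j=2x_{j-1}+\kappa_j$. By Lemma 5 and induction, $\rho_j\le x_j$ and $\mu_j\le x_j-x_{j-1}$. Hence $h+2d\le x_L=2^Ld+\sum_j2^{L-j}\kappa_j$. ∎

*Proof of Proposition 7.* Put $z_0=d$ and $z_j=f(z_{j-1},\kappa_j)$, so that $z_j\ge2z_{j-1}$. By Lemma 5 and induction, $\rho_j\le z_j$ and $2\mu_j\le z_j$. Therefore
$$h+d\le\tfrac12\sum_{j=1}^Lz_j\le\sum_{j=1}^L(z_j-z_{j-1})=z_L-d. \tag{2}$$

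Let $G_j=z_j/(2^jd)$. Then $1=G_0\le G_1\le\dots\le G_L$, and $G_L\ge y$ by (2). Solving $z_j=f(z_{j-1},\kappa_j)$ for $\kappa_j$ gives
$$\kappa_j=\frac d2\,2^{j-1}\Big(\frac{G_j^2}{G_{j-1}}-G_j\Big).$$

Fix $1\le k\le L$. The weights $2^{j-1}$ for $1\le j\le k$ sum to $2^k-1$, and
$$\prod_{j=1}^k\big(G_j^2/G_{j-1}\big)^{2^{j-1}}=G_k^{2^k}.$$
The weighted AM–GM inequality, together with $G_j\le G_k$, now yields
$$\sum_{j=1}^k\kappa_j\ \ge\ \frac{(2^k-1)d}{2}\,G_k\big(G_k^{1/(2^k-1)}-1\big). \tag{3}$$
The right-hand side is increasing for $G_k\ge1$. Take $k=L$, and use $G_L\ge y\ge1$ and $2^Ldy=h+2d$. ∎

### A.2 Proofs for Section 3.2

*Proof of Proposition 9.* Creating clones does not change the Sankey graph built so far.

We first count crossings. A cluster inserted in the gap $C<C'$ lies between the copies of $C$ and $C'$, and its only possible neighbours in the previous layer are $C$ and $C'$. Hence the edges to copied clusters are uncrossed, and edges belonging to different gaps do not cross. Within a gap, a crossing occurs exactly when an edge from $C'$ ends strictly before an edge from $C$. This happens $\binom p2$ times in a pair move and $\binom{p+1}2$ times in a shuffle move.

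Next we show by induction that two properties hold after each step:

(a) the two witnesses of a gap have never shared a cluster;

(b) any two elements share a cluster on a possibly empty interval of scales.

Both hold in layer $0$, and cloning preserves (b). By (a), none of $a,a_1,\dots,a_p$ has met any of $b,b_1,\dots,b_p$ before the new layer. Each new gap has one witness from each of these two lists, and they lie in different new clusters. This proves (a). Two elements that share a new cluster either lie in a copied cluster, and so were together at the previous scale, or form a pair $\{a_i,b_i\}$, and so meet for the first time. This proves (b). By Lemma 12(ii), $K^{0,L}$ is homotopy equivalent to the Sankey graph $S$.

Every vertex of $S$ is joined by a path to layer $0$. Every gap descends from an initial gap, and at scale $0$ its witnesses lie in the two clusters bounding that initial gap. A pair inserted in the gap therefore connects those two clusters. If in some step every gap receives a pair, then $S$ is connected and $d(0,L)=d$.

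Finally, each inserted pair has two edges to the previous layer, and every other vertex outside layer $0$ has one. So $\beta_1(S)$ is the number of inserted pairs minus $d$. ∎

If $\mu$ pairs are spread as evenly as possible over $\rho$ gaps, then each gap receives $p\le\mu/\rho+1$ of them. The number of crossings created is therefore
$$\sum\binom p2\le\frac{\mu^2}{2\rho}. \tag{4}$$

**Lemma 14.** Let $\rho_0=d\ge1$, and let $\rho_j\ge2\rho_{j-1}$ be integers for $1\le j\le L$. There is a sequence with $d(0,L)=d$ and $\mathrm{HF}_1(0,L)=\rho_L-2d$, and a layout with $c_j$ crossings in step $j$, such that
$$c_j\le\frac{\rho_j^2}{2\rho_{j-1}},\qquad\text{and}\qquad c_j=\rho_j-2\rho_{j-1}\ \text{ if }\ \rho_j\le3\rho_{j-1}.$$
Moreover, $\kappa_L^*(d,h)\le\sum_jc_j$ for every $0\le h\le\rho_L-2d$.

*Proof.* Use only pair moves. In step $j$, spread $\rho_j-\rho_{j-1}$ pairs as evenly as possible over the $\rho_{j-1}$ gaps, which leaves $\rho_j$ gaps. Every gap receives a pair, and $\rho_L-d$ pairs are inserted in total. If $\rho_j\le3\rho_{j-1}$, then exactly $\rho_j-2\rho_{j-1}$ gaps receive two pairs and the others receive one. The first claim follows from Proposition 9 and (4).

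For smaller $h$, insert the same pairs one at a time in order of the steps, beginning with one in each initial gap. Stop after $h+d$ pairs, and take $p=0$ in all later steps. No gap receives more pairs than before, and Proposition 9 still applies. ∎

*Proof of the equality statement in Proposition 6.* Take $\rho_j=2\rho_{j-1}+\kappa_j$ in Lemma 14. Since $\kappa_j\le2^{j-1}d\le\rho_{j-1}$, we get $c_j=\kappa_j$. Moreover, $\rho_L-2d=(2^L-2)d+\sum_j2^{L-j}\kappa_j$. ∎

### A.3 Proof of Theorem 3

Write $\kappa^*=\kappa^*_L(d,h)$.

**(i)** Proposition 6 gives
$$\kappa^*\ge\frac{h-(2^L-2)d}{2^{L-1}}=2d(y-1),$$
which is positive when $y>1$. Now let $y\le3/2$, and put $\nu=\max(0,\lceil2d(y-1)\rceil)$, so that $\nu\le d$. Apply Lemma 14 with $\rho_j=2^{j-1}(2d+\nu)$ for $j\ge1$. Then $\rho_L\ge2^Ldy=h+2d$, $c_1=\nu$, and $c_j=0$ for $j>1$. Hence $\kappa^*=\nu$.

**(ii)** The lower bound follows from Proposition 7, since $\kappa^*$ is an integer. For the upper bound, note that for $y\ge1$,
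$$\Psi\ge2^Ldy\,\frac{\ln y}{2^L-1}\ge dy\ln y\ge d(y-1). \tag{5}$$

If $y\le3/2$, part (i) gives $\kappa^*\le\lceil2\Psi\rceil$. If $3/2<y<2$, apply Lemma 14 with $\rho_j=2^{j+1}d$ for $j\ge1$. Each initial gap receives three pairs and the later steps have no crossings, so $\kappa^*\le3d\le6\Psi$.

Now let $y\ge2$. Let $J$ be the largest integer in $\{1,\dots,L\}$ with $2^J-1\le\log_2y$, and put
$$Y=y^{2^J/(2^J-1)},\qquad g_j=Y^{1-2^{-\min(j,J)}},\qquad\rho_j=2^j\lceil dg_j\rceil .$$
The $g_j$ are non-decreasing, with $g_0=1$ and $g_j=y$ for $j\ge J$. So Lemma 14 applies, $\rho_L\ge h+2d$, and $c_j=0$ for $j>J$. For $1\le j\le J$ we have $g_j^2/g_{j-1}=Y$, and hence
$$c_j\le\frac{(2^{j+1}dg_j)^2}{2^jdg_{j-1}}=2^{j+2}dY .$$
Thus $\kappa^*\le8\cdot2^JdY$, and it remains to show that $2^JdY\le8\Psi$.

If $J=L$, then $y^{1/(2^L-1)}\ge2$, so $2^JdY=(h+2d)\,y^{1/(2^L-1)}\le2\Psi$.

If $J<L$, then $\log_2y<2^{J+1}-1\le3(2^J-1)$. Therefore $\ell:=\log_2y/(2^J-1)$ lies in $[1,3]$, where $2^\ell/\ell\le8/3$. Since $Y=2^\ell y$ and $2^J\le2(2^J-1)$, inequality (5) gives
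$$2^JdY\le2\,\frac{2^\ell}{\ell}\,dy\log_2y\le\frac{16}{3\ln2}\,dy\ln y\le8\Psi .$$

**(iii)** Put $\gamma=2^L/(2^L-1)$, and now let $Y=(2y)^\gamma$. Since $\Psi\sim2^Ldy^\gamma$, the claim is that $\kappa^*\sim\frac12(2^L-1)dY$. All estimates below are uniform in $d$.

For the lower bound, take an optimal sequence and layout, and define $z_j$ and $G_j$ as in the proof of Proposition 7. By part (ii), the layout has $O(dy^\gamma)$ crossings. If $L\ge2$, inequality (3) with $k=L-1$ gives
$$G_{L-1}^{\gamma'}=O(y^\gamma),\qquad\text{where }\gamma'=\frac{2^{L-1}}{2^{L-1}-1}>\gamma .$$
Hence $G_{L-1}=o(y)$, and this also holds when $L=1$.

Since $z_j\ge2z_{j-1}$, the first inequality in (2) gives $h+d\le z_L/2+z_{L-1}$. Dividing by $2^{L-1}d$ yields
$$G_L\ge2y-1-G_{L-1}=(2-o(1))\,y .$$
Inequality (3) with $k=L$ now gives $\kappa^*\ge(1-o(1))\frac12(2^L-1)dY$.

For the upper bound, use the cloning construction. In each step $j<L$, apply a shuffle move with $p_j=\lceil Y^{2^{-j}}\rceil$ to every gap. The number of gaps becomes
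$$\rho_j=(2p_j+1)\rho_{j-1}\sim2^jd\,Y^{1-2^{-j}},$$
and the step has $\rho_{j-1}\binom{p_j+1}2\sim2^{j-2}dY$ crossings.

In step $L$, spread exactly $h+d$ pairs as evenly as possible. As $h+d\sim2^{L-1}dY^{1-2^{-L}}$, every gap receives a pair once $y$ is large. By Proposition 9, the sequence has $d(0,L)=d$ and $\mathrm{HF}_1(0,L)=h$. By (4), the number of crossings in the last step is at most
$$\frac{(h+d)^2}{2\rho_{L-1}}\sim2^{L-2}dY .$$
Summing over all steps gives $\kappa^*\le(1+o(1))\frac12(2^L-1)dY$. ∎

### A.4 Proofs for Section 4

If all clusters are intervals of one total order on $X$, then the layout induced by that order has no crossings. We use this in all three parts.

*Proof of Proposition 11.* (i) Let the scales be $1,\dots,M$. Put $g(a,b)=\mathrm{HF}_0(a,b)-1$ for $1\le a\le b\le M$, and $g(a,b)=0$ if $a=0$ or $b=M+1$. Define
$$m(a,b)=g(a,b)-g(a,b+1)-g(a-1,b)+g(a-1,b+1).$$

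These numbers are non-negative. For $a=1$ or $b=M$, this follows because $g$ is non-negative and does not increase when the window grows. Otherwise, it follows because adding an edge between different components of $K^{a-1,b}$ also joins different components of its subcomplex $K^{a,b}$. Adding the edges of $\theta(b+1)$ one at a time to both complexes thus removes at least as many components from the smaller one.

Take an ordered set with $1+\sum m(a,b)$ elements. Label the positions between consecutive elements by windows, using $[a,b]$ exactly $m(a,b)$ times. Let $\eta(r)$ cut the set at the positions whose label contains $r$. Then $\eta$ is crossing-free. Its complex on $[s,t]$ is separated exactly at the positions whose label contains $[s,t]$, so its number of components is
$$1+\sum_{a\le s,\ b\ge t}m(a,b)=1+g(s,t)=\mathrm{HF}_0(s,t).$$

(ii) Let $A=\{a_1,\dots,a_p\}$ and $B=\{b_1,\dots,b_p\}$ be disjoint. Let $\theta(0)=\{A,B\}$, let $\theta(1),\dots,\theta(L-1)$ consist of singletons, and let $\theta(L)$ consist of the pairs $\{a_i,b_i\}$. Then $K^{0,L}$ is two simplices joined by $p$ edges, so $d(0,L)=1$ and $\mathrm{HF}_1(0,L)=p-1$.

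A proper window contains at most one partition with non-singleton clusters. It is therefore crossing-free, and its complex is a disjoint union of simplices. Replacing $\theta(L)$ by the pairs $\{a_{2i-1},a_{2i}\}$ and $\{b_{2i-1},b_{2i}\}$ changes no Betti number of a proper window, and it makes the whole sequence crossing-free.

(iii) Write $N=2p$. Let $\theta$ alternate between
$$\{A,\{b_1\},\dots,\{b_p\}\}\quad\text{and}\quad\{\{a_1,b_1\},\dots,\{a_p,b_p\}\},$$
with $A$ as above. Let $\eta$ alternate between
$$\{\{1\},\{2,3\},\dots,\{2p-2,2p-1\},\{2p\}\}\quad\text{and}\quad\{\{1,2\},\dots,\{2p-1,2p\}\}.$$

At each scale the two sequences have equally many clusters. For $s<t$, the complex $K^{s,t}$ is a simplex with pendant edges for $\theta$ and a path for $\eta$, so both are contractible. Their homology therefore vanishes in positive dimensions. In dimension zero, any bijections between the clusters at each scale induce an isomorphism of persistence modules.

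The sequence $\eta$ is crossing-free. In each step of any layout of $\theta$, the cluster $A$ is adjacent to all $p$ pairs. The edge joining the $k$-th pair to its singleton crosses either $k-1$ or $p-k$ of the edges at $A$. Each of the $M-1$ steps therefore has at least
$$\sum_{k=1}^p\min(k-1,p-k)=\big\lfloor(p-1)^2/4\big\rfloor=\big\lfloor(N-2)^2/16\big\rfloor$$
crossings. ∎
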